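# Confidence bands for many monotone time-varying coefficients: a threshold at $p\asymp n/\log n$ for conditional coverage under Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Wu constructed simultaneous confidence bands (SCBs) for smooth monotone regression coefficients when the number $p$ of covariates is fixed, and left diverging $p$ open. We determine how large $p$ can be when coverage must hold conditionally on the covariates, uniformly over nondecreasing coefficients with known size, smoothness and noise bounds. Suppose the truth lies well inside this class, an unknown set of $s\ge1$ coefficients have slopes above a known positive bound, and the rest are constant. For i.i.d. Gaussian covariates and errors, under the smoothness of Luo and Wu and away from the endpoints, the least width has order
$$\min\{1,\ (\log n/n)^{3/7}+(s/n)^3(s^{1/2}+p^{3/7})\}$$
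if $p\le cn/\log n$, and order one if $p\ge Cn/\log n$. Without monotonicity, $s$ must be replaced by $p$, and the width has order one from $p=n^{6/7}$ on. The upper bounds allow nonstationary, serially dependent Gaussian covariates and sub-Gaussian errors. For unconditional coverage, we show that the dimension allowing the rate $(\log n/n)^{3/7}$ can be raised by at most a factor of order $\log^2n$, and that monotonicity still gains a power of $n$.

## 1 Introduction

In regressions observed over a long period, the direction in which an effect drifts is often known even though its path is not. Luo and Wu (2023) give the effect of sunshine on temperature as an example. They study the model
$$y_i=x_i^\top m(t_i)+e_i,\qquad t_i=i/n,\quad x_i\in\mathbb R^p,\quad i=1,\dots,n,\tag{1.1}$$
and build SCBs by rearranging a local linear estimator, following Dette et al. (2006). Their regression theory, like the unconstrained theory of Zhou and Wu (2010), keeps $p$ fixed. They leave diverging $p$ to future work, and they separately ask how small a band can be under monotonicity.

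Our goal is to find how large $p$ can be, and what monotonicity contributes to the order of the width. We require coverage over all bounded, smooth, nondecreasing $m$, with known bounds. We measure the width on an interior interval, at a truth well inside this class that has $s$ increasing and $p-s$ constant coefficients. The constants need not be zero, and the band is not told which coefficients vary. For i.i.d. Gaussian data and Lipschitz second derivatives, there are three findings.

First, under coverage conditional on the covariates, monotonicity can change the width from order one to order $(\log n/n)^{3/7}$. This happens whenever $s\le n^{5/7}$ and $n^{6/7}\le p\le cn/\log n$. The local linear fit of Luo and Wu is underdetermined in this range, since its window holds $o(n^{6/7})$ observations. If every coefficient increases, monotonicity does not change the order of the width.

Second, the gain ends abruptly. For $p\ge Cn/\log n$ no conditionally valid band shrinks, even when $s=1$. This failure persists without noise, for one coefficient at one time point.

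Third, the gain is not an artifact of conditioning. Under unconditional coverage over locally stationary Gaussian designs, the rate $(\log n/n)^{3/7}$ is lost for $p\gg n^{6/7}(\log n)^{8/7}$ without monotonicity. With monotonicity it is attained up to $cn/\log n$ and lost for $p\gg n\log n$.

Confidence statements usually cannot exploit a simple truth. Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018) show this for symmetric smoothness classes, and Cai and Guo (2017) for sparsity. Shape restrictions are a known exception. The closest work is Dümbgen (2003), whose bands narrow where a monotone function is flat, and Datta et al. (2024), whose bands adapt to the number of relevant variables in fixed dimension. Sign constraints can also replace a sparsity penalty in estimation (Meinshausen 2013; Slawski and Hein 2013). We know of no earlier bands, or limits on bands, for a diverging number of monotone coefficients. Table 1 summarizes the comparison.

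**Table 1.** Comparison with earlier work.

| This paper | Earlier work | Literature |
|---|---|---|
| SCBs for $p$ up to order $n/\log n$, with a matching limit under conditional coverage | Asymptotically exact SCBs for fixed $p$ | Zhou and Wu (2010); Luo and Wu (2023) |
| Coverage without a sparsity assumption | Estimation or pointwise inference under sparsity | Klopp and Pensky (2015); Chen and He (2018) |
| Flat coefficients narrow the band for other, increasing coefficients | Flatness of a function narrows its own band | Dümbgen (2003); Datta et al. (2024) |

The theory of Donoho (1994) and Cai and Low (2004) reduces such problems to finding linear estimators with small one-sided bias. Our main task is to construct them. By summation by parts, this means steering the $p$-dimensional partial sums of $w_ix_i$ so that they stay in an orthant and decay geometrically. A fixed point argument achieves a constant contraction in every $O(p)$ observations, and an interpolation argument shows that this speed has the best possible order.

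Section 2 fixes notation, and Section 3 treats the noiseless problem. Section 4 constructs the band, Section 5 gives the lower bounds, and Section 6 discusses what remains open. All proofs are in Section A.

## 2 Notation

Let $[p]=\{1,\dots,p\}$ and let $\iota_k$ be the $k$th unit vector. We write $|v|$, $|v|_1$, $|v|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $|I|$ for cardinality, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Inequalities, maxima and monotonicity of vectors are coordinatewise. For $U\subset[p]$, $\mathbb R^U$ is the space of vectors vanishing outside $U$, and $v_U$ is the projection onto it.

The design $X$ has rows $x_i^\top$ and submatrices $X_{I,U}$. For $f:[0,1]\to\mathbb R^p$ put $Xf=(x_i^\top f(t_i))_{i\le n}$, and let $X_If$ be its restriction to $I\subset[n]$. Vectors are identified with constant functions.

We fix an integer $\beta\ge1$ and constants $0<M\le L$, $\sigma>0$, $\kappa\ge1$ and $\alpha,\tau\in(0,1/2)$. Positive constants $c,C$ depend only on these and may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in everything not fixed. Put $\|f\|_{C^\beta}=\max_k\max_{0\le j\le\beta}\sup_t|f_k^{(j)}(t)|$, $\mathcal T=[\tau,1-\tau]$, $\gamma=\beta/(2\beta+1)$ and
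$$\rho_n(s,p)=\Big(\frac{\log n}{n}\Big)^{\gamma}+\Big(\frac sn\Big)^{\beta}\big(s^{1/2}+p^{\gamma}\big).$$

## 3 Identification via monotonicity

We begin with the mechanism in its simplest form. Two coefficient paths produce the same data if their difference $b$ satisfies $Xb=0$. If the true coefficients are constant, a monotone competitor differs from them by a monotone $b$. This leads to
$$D(X)=\sup\big\{|b(t)|_\infty:\ t\in\mathcal T,\ \ b:[0,1]\to[-1,1]^p\text{ nondecreasing},\ \ Xb=0\big\}.$$

**Proposition 3.1.** *Let $X$ have i.i.d. standard normal entries, and let $C\log n\le p\le cn$. With high probability,*
$$c\min\{1,\sqrt p\,e^{-Cn/p}\}\le D(X)\le C\sqrt p\,e^{-cn/p}.$$

**Remark 3.1.** A monotone path can hide from a small multiple of $p$ consecutive observations. To hide from the next group it must change direction, which it can only do by growing. It therefore grows by a factor $e^{\Theta(n/p)}$ over the sample, while its Euclidean norm cannot exceed $\sqrt p$. These quantities balance at $p\asymp n/\log n$.

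## 4 Joint SCBs for many monotone coefficients

### 4.1 Assumptions on coefficients, errors and covariates

**(A1)** *For every $k$, $\sup_t|m_k(t)|\le L$ and $m_k^{(\beta-1)}$ is $L$-Lipschitz on $[0,1]$.*

**(A2)** *There is $S\subset[p]$ with $|S|=s\ge1$ such that $m_k(t)-Mt$ is nondecreasing for $k\in S$, and $m_k$ is constant for $k\notin S$.*

Let $\mathcal F$ be the class defined by (A1), and $\mathcal F^\uparrow$ its nondecreasing members. Let $\mathcal G_S\subset\mathcal F^\uparrow$ consist of the members satisfying (A2) with the set $S$. The smoothness used by Luo and Wu is $\beta=3$, and we take their contrast matrix to be the identity.

**(B1)** *For all $w\in\mathbb R^n$, $\mathbb E\{\exp(w^\top e)\mid X\}\le\exp(\sigma^2|w|^2/2)$.*

**(B2)** *The entries of $X$ are jointly Gaussian, and their $np\times np$ covariance matrix has norm at most $\kappa$. For every $i$, $|\mathbb Ex_i|^2\le\kappa$ and $\lambda_{\min}(\mathbb Ex_ix_i^\top)\ge1/\kappa$.*

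**Remark 4.1.** Neither condition asks for continuity in time. Condition (B1) holds for $e_i=\sum_{j\ge0}a_j(t_i)\varepsilon_{i-j}$ if the innovations are i.i.d., $1$-sub-Gaussian and independent of $X$, and $\sum_j\sup_t|a_j(t)|\le\sigma$. Condition (B2) covers vector autoregressions with standard normal innovations and arbitrary time-varying matrices of norm at most $a<1$. An intercept may be added.

**Definition 4.1.** A band $[\hat m^-,\hat m^+]$ is *honest for a class $\mathcal H$* if, for every design $X$, every $m\in\mathcal H$ and all errors satisfying (B1),
$$\mathbb P\{\hat m^-(t)\le m(t)\le\hat m^+(t)\text{ for all }t\in\mathcal T\mid X\}\ge1-\alpha .$$
Its *width* is $W=\max_k\sup_{t\in\mathcal T}\{\hat m_k^+(t)-\hat m_k^-(t)\}$.

Conditions (A2) and (B2) are used only to evaluate the width.

### 4.2 Linear estimators with one-sided bias

Fix $S$, a coordinate $k$, a grid point $t_j$ and a sign $\epsilon=\pm1$. For $w\in\mathbb R^n$ define
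$$B^-(w)=\sup_{m\in\mathcal F^\uparrow}\{\epsilon m_k(t_j)-w^\top Xm\},\qquad B^+(w)=\sup_{m\in\mathcal G_S}\{w^\top Xm-\epsilon m_k(t_j)\}.\tag{4.1}$$
The first is the bias that an upper confidence limit must allow for. The second is the further excess of that limit at the truths of interest.

**Proposition 4.1.** *Assume (B2), $p\le cn$ and $|S|=s\ge1$. With high probability, for all $k$, both signs and all $t_j$ within $1/n$ of $\mathcal T$, there is $w$ with*
$$B^-(w)+B^+(w)+\sqrt{\log n}\,|w|\le C\{\rho_n(s,p)+p\,e^{-cn/p}\}.$$
*If $S=[p]$, this holds with both suprema in (4.1) taken over $\mathcal F$, and without the exponential term.*

### 4.3 Algorithm of joint SCBs

The set $S$ must be learned. A union bound over all sets would widen the band, and splitting the sample does not give independence under (B1). We therefore retain a set only when it beats its competitors by a margin that the noise cannot explain.

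For distinct $S,S'$ of equal size, consider the compact convex sets $X\mathcal G_S$ and $X\mathcal G_{S'}$. If they meet, put $T_{S,S'}=0$. Otherwise let $T_{S,S'}(y)$ be the signed distance from $y$ to the hyperplane that perpendicularly bisects a shortest segment between them, positive on the side of $X\mathcal G_S$.

---

**Algorithm 1.** Joint SCBs for $m(t)$

**Data:** $(y_i,x_i)_{i\le n}$ and the constants $\beta,L,M,\sigma,\alpha$.

**Initialization:** $\lambda_1=\sigma\{2\log(2n4^p/\alpha)\}^{1/2}$ and $\lambda_2=\sigma\{2\log(16n^2p^2/\alpha)\}^{1/2}$.

**Step 1:** Retain each nonempty $S$ with $T_{S,S'}(y)>\lambda_1$ for all other $S'$ of the same size.

**Step 2:** For each retained $S$, each $k\in[p]$, $0\le j\le n$ and $\epsilon=\pm1$, let $w$ be the shortest minimizer of $B^-(w)+B^+(w)+2\lambda_2|w|$. Put $V_{S,k,j,\epsilon}=w^\top y+B^-(w)+\lambda_2|w|$.

**Output:** With minima over retained $S$ and the indicated $j$,
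$$\hat m^+_k(t)=\min\Big\{L,\min_{S,\,t_j\ge t}V_{S,k,j,+1}\Big\},\qquad \hat m^-_k(t)=-\min\Big\{L,\min_{S,\,t_j\le t}V_{S,k,j,-1}\Big\}.$$

---

Step 1 is a tournament in the manner of Birgé (2006), with tests between convex sets as in Goldenshluger et al. (2015). Step 2 is the one-sided construction of Cai and Low (2004) and Armstrong and Kolesár (2018). Its objective is convex and at least $2\lambda_2|w|$, so $w$ is well defined. Both limits of the band are nondecreasing.

**Theorem 4.1.**

*(i) For all $n$ and $p$, Algorithm 1 is honest for $\mathcal F^\uparrow$.*

*(ii) Under (A1), (A2), (B1) and (B2), with high probability its width satisfies*
$$W\le C\min\{1,\ \rho_n(s,p)+p\,e^{-cn/p}\}.$$

*(iii) There is a band that is honest for $\mathcal F$ and, under (A1), (B1) and (B2), has $W\le C\min\{1,\rho_n(p,p)\}$ with high probability.*

## 5 Lower bounds on the width

The lower bounds already hold in the following special case of (B1) and (B2).

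**(B3)** *The entries of $X$ are i.i.d. standard normal, except that the first column may be an intercept. The errors are i.i.d. $N(0,\sigma^2)$ and independent of $X$.*

### 5.1 Conditional coverage

**Theorem 5.1.** *Assume (B3), and let $m$ satisfy (A2) and $2m\in\mathcal F$. Each of the following holds at $m$ with probability at least $1-2\alpha-o(1)$.*

*(i) Any given band that is honest for $\mathcal F^\uparrow$ has $W\ge c\min\{1,\ \rho_n(s,p)+\sqrt p\,e^{-Cn/p}\}$.*

*(ii) Any given band that is honest for $\mathcal F$ has $W\ge c\min\{1,\rho_n(p,p)\}$.*

**Corollary 5.1.** *In the setting of Theorem 5.1 there are constants $0<c_*<C_*$ such that the least width, in the sense of Theorems 4.1 and 5.1, has the following order.*

| Honest for | $p\le c_*n/\log n$ | $p\ge C_*n/\log n$ |
|---|---|---|
| $\mathcal F^\uparrow$ | $\min\{1,\rho_n(s,p)\}$ | $1$ |
| $\mathcal F$ | $\min\{1,\rho_n(p,p)\}$ | $1$ |

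Indeed, for large $n$ we have $pe^{-cn/p}\le1/n$ in the first range and $\sqrt p\,e^{-Cn/p}\ge1$ in the second.

**Remark 5.1.** The order of the threshold does not depend on $\beta$. Each term of $\rho_n$ has its own source. The first is noise. The term $s^{1/2}(s/n)^\beta$ is the size of a signal that the increasing coefficients can absorb by oscillating on the scale $s/n$. The term $p^\gamma(s/n)^\beta$ is an interaction: the constant coefficients imitate a bump on a short window, and the increasing ones hide the effect elsewhere. For $\beta=3$ and $s=p$, the one-dimensional rate is attainable exactly when $p=O\{n^{36/49}(\log n)^{6/49}\}$.

### 5.2 Unconditional coverage

Luo and Wu require coverage on average over the covariates. Algorithm 1 has this property, but Theorem 5.1 need not apply to every band that has it. The next result does.

Let $\mathcal L$ be the family of laws under which all $x_i$ and $e_i$ are independent, with $x_i\sim N(0,\Sigma(t_i))$ and $e_i\sim N(0,\sigma_i^2)$. Here $\sigma/2\le\sigma_i\le\sigma$, and $\Sigma(\cdot)$ is $1$-Lipschitz in operator norm with eigenvalues in $[1/2,3/2]$.

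**Theorem 5.2.** *Let $\beta\ge3$. Suppose a band has unconditional coverage at least $1-\alpha$ for every law in $\mathcal L$ and all coefficients in $\mathcal H$. Assume (B3) without an intercept, and let $m$ be as in Theorem 5.1. With probability at least $(1-2\alpha)/2$:*

*(i) if $\mathcal H=\mathcal F^\uparrow$ and $p\ge n$, then $W\ge c\min\{1,p/n^2\}^{\gamma}$;*

*(ii) if $\mathcal H=\mathcal F$ and $p\ge n^{2\gamma}$, then $W\ge c\min\{1,p/n^2\}^{\beta/(2\beta+2)}$.*

For example, take $\beta=3$, $s=1$ and $p=\lfloor c_*n/\log n\rfloor$. Algorithm 1 has width $O\{(\log n/n)^{3/7}\}$, whereas a band that is unconditionally valid without monotonicity needs order at least $(n\log n)^{-3/8}$.

## 6 Discussion and future work

In this model, monotonicity improves the rate because it lets the data certify that most coefficients do not move. Under conditional coverage and Gaussian designs, this works up to $p\asymp n/\log n$ and no further.

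Algorithm 1 establishes what is attainable, and it is not proposed as a replacement for the bootstrap. It is conservative, uses known bounds, and enumerates subsets. Condition (B1) excludes lagged responses as covariates. We have not determined whether $c_*$ and $C_*$ can be identified, the optimal width at small nonzero slopes, or the location of the unconditional threshold between $n/\log n$ and $n\log n$. The restriction to an interior interval cannot be dropped; see Remark A.1.

## A Proofs

An *interval* is a set of consecutive indices in $[n]$. A *polynomial* has degree less than $\beta$. Put
$$h_0=(\log n/n)^{1/(2\beta+1)},\qquad \Delta_s=s^{1/2}(s/n)^\beta .$$
By the Landau–Kolmogorov inequality, the coordinates of members of $\mathcal F$ are $C$-Lipschitz.

Given $d\le|I|$, cut the interval $I$ into consecutive *cells* of length $d$, the last of which also takes the remainder. Let $\mathcal P_U$ be the $\mathbb R^U$-valued functions on $\{t_i:i\in I\}$ that are polynomial on each cell. Let $\mathcal Q_R$ be the $\mathbb R^R$-valued ones that are polynomial on all of $I$. For a sequence of vectors $\xi=(\xi_i)_{i\in I}$ define the vector $\mathcal M(\xi)$ by
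$$\mathcal M(\xi)_k=\max_{j\in I}\Big|\sum_{i\in I,\,i\le j}\xi_{ik}\Big|,$$
and write $w\cdot x_R=(w_ix_{i,R})_{i\in I}$.

For disjoint $U,R\subset[p]$, call $(I,U,R)$ *$d$-regular* if

- **(R1)** $K|X_I(f+g)|^2\ge\sum_{i\in I}|g(t_i)|^2$ for all $f\in\mathcal P_U$ and $g\in\mathcal Q_R$;
- **(R2)** $\sum_{\text{cells }E}\|X_{E,U}\|^2\le K|I|$;
- **(R3)** $|\mathcal M(w\cdot x_R)|^2\le K|I||w|^2$ for all $w\in\mathbb R^I$.

The constant $K\ge1$, and an integer $C_1$ used below, come from Lemma A.2. That lemma shows that regularity fails with probability at most $Ce^{-c|I|}$ when $d\ge C_1(|U|+1)$ and $|I|\ge\max(d,C_1|R|)$.

### A.1 Proofs of main results

**Lemma A.1.** *Let $I_{-J},\dots,I_J$ be adjacent intervals of length $N$, in increasing order, with every $(I_l,U,R)$ $d$-regular. Let $\xi_i\in\mathbb R^R$ for $i\in I_0$, and put $A=|\mathcal M(\xi)|$ and $\eta=1/(72K^2)$. There is $w$ supported on $\bigcup_lI_l$ such that:*

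*(a) $w_{I_l}\perp X_{I_l}\mathcal P_U$ and $|w_{I_l}|\le CAN^{-1/2}e^{-\eta|l|}$ for each $l$;*

*(b) every nondecreasing $b:[0,1]\to\mathbb R^R$ satisfies*
$$\Lambda(b):=\sum_{i\in I_0}\xi_i^\top b(t_i)+w^\top Xb\ \ge\ -CAe^{-\eta J}\sup_t|b(t)|.$$

*Proof.* Fix $v\in\mathbb R^R$. By (R1), the map $X_{I_l}(f+u)\mapsto v^\top u$, for $f\in\mathcal P_U$ and $u\in\mathbb R^R$, is a well-defined linear functional on a subspace of $\mathbb R^{I_l}$. Its norm is at most $(K/N)^{1/2}|v|$. Its representer $\Pi_lv$ in that subspace is linear in $v$, and
$$\Pi_lv\perp X_{I_l}\mathcal P_U,\qquad \sum_{i\in I_l}(\Pi_lv)_i\,x_{i,R}=v,\qquad|\Pi_lv|\le(K/N)^{1/2}|v|.$$
By (R3), the continuous map $H_l(v)=\mathcal M(\Pi_lv\cdot x_R)$ satisfies $|H_l(v)|\le K|v|$. Put $\bar\xi=\sum_i\xi_i$, $a^*=\mathcal M(\xi)+H_0(\bar\xi)$ and $A^*=|a^*|\le(1+K)A$.

Consider the compact convex set
$$\mathcal A=\big\{(a_l)_{|l|\le J}:\ a_l\in\mathbb R^R,\ a_l\ge0,\ |a_l|\le A^*(1\{l=0\}+6K\eta e^{-\eta|l|})\big\}.$$
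For $a\in\mathcal A$ and $-J\le l\le J+1$ define the coordinatewise maximum
$$\zeta_l=\max_{|l'|\le J}e^{-2\eta|l-l'|}a_{l'} .$$
Bound each squared maximum by a sum, and use $|l-l'|+|l'|\ge|l|$ and $\sum_{j\in\mathbb Z}e^{-2\eta|j|}\le2/\eta$. This gives
$$|\zeta_l|^2\le\sum_{l'}e^{-4\eta|l-l'|}|a_{l'}|^2\le2A^{*2}e^{-2\eta|l|}(1+72K^2\eta)=4A^{*2}e^{-2\eta|l|}.\tag{A.1}$$
Also $e^{-2\eta}\zeta_l\le\zeta_{l+1}\le e^{2\eta}\zeta_l$, so
$$|\zeta_l-\zeta_{l+1}|\le3\eta|\zeta_l|\le6\eta A^*e^{-\eta|l|}.\tag{A.2}$$
Hence the continuous map $a\mapsto\big(H_l(\zeta_l-\zeta_{l+1})+1\{l=0\}a^*\big)_l$ sends $\mathcal A$ into itself. By Brouwer's theorem it has a fixed point $a$. With the corresponding $\zeta$, set
$$w_{I_l}=\Pi_l\big(\zeta_l-\zeta_{l+1}-1\{l=0\}\bar\xi\big).$$
Then (a) follows from (A.2).

For (b), write $\bigcup_lI_l=\{i_0+1,\dots,i_1\}$ and set $\xi_i=0$ outside $I_0$. Define $z_{i_0}=\zeta_{-J}$ and $z_i=z_{i-1}-\xi_i-w_ix_{i,R}$. This sequence equals $\zeta_l$ just before $I_l$, and $z_{i_1}=\zeta_{J+1}$. For $i\in I_l$,
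$$z_i\ge\zeta_l-H_l(\zeta_l-\zeta_{l+1})-1\{l=0\}a^*=\zeta_l-a_l\ge0 .$$
Summation by parts gives
$$\Lambda(b)=\zeta_{-J}^\top b(t_{i_0+1})-\zeta_{J+1}^\top b(t_{i_1})+\sum_{i_0<i<i_1}z_i^\top\{b(t_{i+1})-b(t_i)\}.$$
The sum is nonnegative, and (A.1) bounds the other two terms. ∎

For $t_j$ within $1/n$ of $\mathcal T$ and $N\le\tau n/2$, we apply the lemma to
$$I_l=\{j+lN,\dots,j+(l+1)N-1\},\qquad|l|\le J=\lfloor\tau n/(2N)\rfloor-1.\tag{A.3}$$
These intervals lie in $[n]$.

#### A.1.1 Proof of Proposition 3.1

Take $d=C_1$ and $N=C_1p$. Since $p\ge C\log n$, Lemma A.2 shows that with high probability $(I,\emptyset,[p])$ is $d$-regular for every interval of length $N$. Apply Lemma A.1 to (A.3) with $\xi_j=\pm\iota_k$ and all other $\xi_i=0$. For $b$ as in the definition of $D(X)$,
$$\pm b_k(t_j)=\Lambda(b)\ge-C\sqrt p\,e^{-\eta J}.$$
Monotonicity extends this between grid points, which proves the upper bound.

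For the lower bound, apply Lemma A.4(b),(c) with $U=\{2,\dots,p\}$ and $z=-\delta X\iota_1$. Then $b=\delta\iota_1+b^\uparrow$ is nondecreasing and $Xb=0$. It takes values in $[-1,1]^p$ for $\delta=c\min\{1,\sqrt p\,e^{-Cn/p}\}$. ∎

#### A.1.2 Proof of Proposition 4.1

As in Fan and Zhang (1999), the varying nuisance coefficients are fitted on a finer scale than the target. Set
$$h=\max\{h_0,\ \min(p,\,sp^{1/(2\beta+1)})/n\},\quad d=3C_1s,\quad N_0=\lceil3C_1nh\rceil,\quad N=\max(N_0,C_1p).$$
Then $d\le N_0\le N\le C\max(nh_0,p)\le\tau n/2$ for large $n$, and
$$h^\beta\le\rho_n(s,p),\qquad N/N_0\le\max(1,p^{2\gamma}/s).\tag{A.4}$$

Let $U=S\cup\{k\}$, $R=[p]\setminus U$ and $I^\circ=\{j,\dots,j+N_0-1\}\subset I_0$. Consider the triples $(I^\circ,U\setminus\{k\},\{k\})$ and $(I_l,U,R)$. As $j,k,l$ vary there are at most $2np$ of them, and each interval has length at least $n^{2/3}$. By Lemma A.2 all are $d$-regular with high probability.

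By (R1) and Lemma A.5(e), there is $w^\circ$ supported on $I^\circ$ with $|w^\circ|\le CN_0^{-1/2}$ and
$$w^{\circ\top}X(f+g)=g_k(t_j)\qquad\text{for }f\in\mathcal P_{U\setminus\{k\}},\ g\in\mathcal Q_{\{k\}}.$$
Lemma A.3 then gives, for every $m\in\mathcal F$,
$$|w^{\circ\top}Xm_U-m_k(t_j)|\le C(h^\beta+\Delta_s).\tag{A.5}$$
Moreover $(\log n/N_0)^{1/2}\le h_0^\beta$. If $R$ is empty, $w=\epsilon w^\circ$ suffices. This also proves the last assertion of the proposition.

Otherwise let $w'$ be given by Lemma A.1 for $\xi=\epsilon w^\circ\cdot x_R$, and put $w=\epsilon w^\circ+w'$. By (R3), $A\le C(N/N_0)^{1/2}$, so $|w|\le CN_0^{-1/2}$. We have
$$w^\top Xm-\epsilon m_k(t_j)=\epsilon\{w^{\circ\top}Xm_U-m_k(t_j)\}+w'^\top Xm_U+\Lambda(m_R).$$
The first term is bounded by (A.5). By Lemma A.1(a), Lemma A.3 and (A.4), the second satisfies
$$|w'^\top Xm_U|\le C\sum_l|w'_{I_l}|\sqrt N\,\Delta_s\le CA\Delta_s\le C\rho_n(s,p).$$

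For $m\in\mathcal F^\uparrow$, Lemma A.1(b) and $A\le C\sqrt p$ give $\Lambda(m_R)\ge-Cpe^{-\eta J}$. For $m\in\mathcal G_S$, the function $-m_R$ is also nondecreasing, so $\Lambda(m_R)\le Cpe^{-\eta J}$. Finally,
$$pe^{-\eta J}\le Cp\,(e^{-cn/p}+e^{-c/h_0})\le C(pe^{-cn/p}+h_0^\beta).\qquad∎$$

#### A.1.3 Proof of Theorem 4.1

*Proof of (i).* Fix $X$ and $m\in\mathcal F^\uparrow$. Call $S$ a *winner* if $T_{S,S'}(Xm)>0$ for all other $S'$ of its size. Winners are nonrandom. Since $T_{S',S}=-T_{S,S'}$, there is at most one of each size.

Let $\Omega$ be the event on which both of the following hold:

- $|T_{S,S'}(y)-T_{S,S'}(Xm)|\le\lambda_1$ for all pairs;
- $|w^\top e|\le\lambda_2|w|$ for the at most $2p^2(n+1)$ vectors that Step 2 assigns to winners.

By (B1) and a union bound, each fails with conditional probability at most $\alpha/(2n)$. On $\Omega$ every retained set is a winner, so $V_{S,k,j,\epsilon}\ge\epsilon m_k(t_j)$ for every limit used. Monotonicity and $|m_k|\le L$ give coverage on $[0,1]$.

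*Proof of (ii).* Since $W\le2L$, we may assume that $p/n$ and $\Delta_s$ are smaller than any prescribed constant. We first show that the true $S$ is retained.

Let $S'\ne S$ have size $s$, let $f\in\mathcal G_S-\mathcal G_{S'}$, and choose $k\in S\setminus S'$. Since $f_k(t)-Mt$ is nondecreasing, $|f_k|\ge M/4$ on $[0,1/4]$ or on $[3/4,1]$. Accordingly, let $I$ be the first or the last $\lceil\theta n\rceil$ indices, for a constant $\theta\le1/5$.

Put $U=(S\cup S')\setminus\{k\}$, $R=[p]\setminus U$ and $d=2C_1s$. There are at most $2^{p+1}$ possible triples $(I,U,R)$. If $p/n$ is small in terms of $\theta$, all are $d$-regular with high probability.

All coordinates of $f_R$ other than $k$ are constant. Replace $f_U$ and $f_k$ by the approximations of Lemma A.3, which applies to $f/2\in\mathcal F$, and use (R1). This gives
$$|Xf|\ge|I|^{1/2}\big\{K^{-1/2}(M/4-C\theta^\beta)-C\theta^\beta-C\Delta_s\big\}.$$
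Choose $\theta$ small, and then $\Delta_s$ and $p/n$ small. The right side then exceeds $c\sqrt n>4\lambda_1$. Thus $T_{S,S'}(Xm)>2\lambda_1$ for every $S'$, so $S$ is a winner and is retained on $\Omega$.

On $\Omega$, the excess $V_{S,k,j,\epsilon}-\epsilon m_k(t_j)$ is at most the minimum value in Step 2. Since $\lambda_2\le C\sqrt{\log n}$, Proposition 4.1 bounds it. Passing from the grid to $\mathcal T$ adds at most $C/n$.

*Proof of (iii).* Use Step 2 with $S=[p]$ only, and take both suprema in (4.1) over $\mathcal F$. Extend from the nearest grid point with margin $C/n$, and truncate to $[-L,L]$. Honesty follows as in (i). The width bound follows from Proposition 4.1 if $p\le cn$, and is trivial otherwise. ∎

#### A.1.4 Proof of Theorem 5.1

Fix $k\in S$ and a smooth $\psi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\psi(0)=1$. Call $b$ *admissible* if $\|b\|_{C^\beta}\le M/2$ and $b_l$ is nondecreasing for $l\notin S$. Then $m+b\in\mathcal F^\uparrow$.

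If also $Xb=0$, then $m$ and $m+b$ give the same conditional law. An honest band contains both with conditional probability at least $1-2\alpha$, and in that case $W\ge|b_k(1/2)|$.

It suffices to treat the largest term in the asserted bound. Step 2 settles $p>n$, so Steps 3 and 4 assume $p\le n$. They may also assume $s\ge n^{1/3}$, since otherwise their terms are at most $n^{-\gamma}$.

**Step 1: the term $h_0^\beta$.** Choose $\nu\ge c/h_0$ points $\tau_a\in\mathcal T$ such that the functions $b^{(a)}=\delta h_0^\beta\psi\{(t-\tau_a)/h_0\}\iota_k$ have disjoint supports. For a small constant $\delta$ they are admissible, and with high probability
$$\max_a|Xb^{(a)}|^2/\sigma^2\le C\delta^2\log n\le\tfrac12\log\nu .$$
The vectors $Xb^{(a)}$ are orthogonal. Given $X$, the uniform mixture of the laws at $m+b^{(a)}$ therefore has $\chi^2$-divergence at most $\nu^{-1/2}$ from the law at $m$. Under the mixture, the band contains some $m+b^{(a)}$ with probability at least $1-\alpha$. Under $m$ it thus contains both $m$ and some $m+b^{(a)}$ with probability at least $1-2\alpha-o(1)$.

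**Step 2: the exponential term.** This term is negligible if $p<n^{1/3}$. Otherwise let $U$ consist of $q=\min(p-2,n)$ Gaussian columns other than $k$. Apply Lemma A.4(b),(c) to $z=-\delta X\iota_k$, with $\delta=c\min\{1,\sqrt q\,e^{-Cn/q}\}$. Then $\delta\iota_k+b^\uparrow$ is admissible and annihilated by $X$. This gives the required bound for $p\le n$, and a constant for $p>n$.

**Step 3: the term $\Delta_s$.** Let $U$ consist of $s-2$ Gaussian columns in $S\setminus\{k\}$. Lemma A.4(a),(c) with $z=-\delta X\iota_k$ gives $b$ with $\|b\|_{C^\beta}\le C\delta/\Delta_s$. For $\delta=c\min(1,\Delta_s)$, the function $\delta\iota_k+b$ is admissible and annihilated by $X$.

**Step 4: the interaction term.** We may assume $s<p^{2\gamma}$, since otherwise $\Delta_s$ dominates. Put
$$h=\frac{s\,p^{1/(2\beta+1)}}{30n},\qquad g(t)=\delta h^\beta\psi\Big(\frac{t-1/2}{h}\Big),\qquad I=\{i:|t_i-1/2|\le h\}.$$
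Let $R$ be the Gaussian columns outside $S$. For large $n$ we have $|I|\le3nh\le p/10$ and $|R|\ge p/2$. By Lemma A.5(c), the smallest singular value of $X_{I,R}$ is at least $c\sqrt p$ with high probability. The shortest $v\in\mathbb R^R$ with $X_Iv=-X_I(g\iota_k)$ then satisfies, with high probability,
$$|v|\le C\delta h^\beta(nh/p)^{1/2}\le C\delta\min(1,\Delta_s).$$

The vector $z=-X(g\iota_k+v)$ vanishes on $I$. Given the rows in $I$, its other entries are i.i.d. $N(0,|v|^2)$. With $U$ as in Step 3, Lemma A.4(a),(c) gives $b$ with $Xb=z$ and $\|b\|_{C^\beta}\le C|v|/\Delta_s\le C\delta$. For a small constant $\delta$, the function $g\iota_k+v+b$ is admissible and annihilated by $X$. Its $k$th coordinate at $1/2$ is $c\,p^\gamma(s/n)^\beta$. This completes (i).

For (ii), honesty for $\mathcal F$ implies honesty for $\mathcal F^\uparrow$, so Steps 1 and 2 still apply. Perturbations need no longer be monotone outside $S$. For $n^{1/3}\le p\le n$, Step 3 may therefore use $p-2$ columns, and gives $c\min(1,\Delta_p)$. Since $\rho_n(p,p)\le h_0^\beta+2\Delta_p$, this proves (ii). ∎

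#### A.1.5 Proof of Theorem 5.2

We localize in time a mixture of the kind used by Cai and Guo (2017). We may assume $p\le n^2$, because further columns can be left unperturbed.

Let $\theta_k=0$, and let the other coordinates of $\theta$ be independent random signs divided by $\sqrt{p-1}$. For scalar functions $a,b$ bounded by $1/4$, let $P_\theta$ be the law with
$$\Sigma=I+a(\iota_k\theta^\top+\theta\iota_k^\top),\qquad m_\theta=m+\sigma b(\theta-a\iota_k),\qquad\sigma_i^2=\sigma^2\{1-b^2(1-a^2)\}(t_i).$$
Let $P_0$ be the law (B3) at $m$. The vector $(x_i,\{y_i-x_i^\top m(t_i)\}/\sigma)$ is standard normal under $P_0$. Under $P_\theta$ its covariance is $I+A_i$, where
$$A_i=u_i\theta^\top+\theta u_i^\top,\qquad u_i=\{a\iota_k+b(1-a^2)\iota_{p+1}\}(t_i)\perp\theta .$$

For a second value $\theta'$, the matrix $A_iA_i'$ has the eigenvalue $|u_i|^2\theta^\top\theta'$ twice, and its other eigenvalues vanish. Gaussian integration gives
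$$\int\frac{dP_\theta\,dP_{\theta'}}{dP_0}=\prod_i\det(I-A_iA_i')^{-1/2}=\prod_i(1-|u_i|^2\theta^\top\theta')^{-1}\le\exp\Big(2|\theta^\top\theta'|\sum_i|u_i|^2\Big).$$
For independent $\theta,\theta'$, the variable $\sqrt{p-1}\,\theta^\top\theta'$ is $1$-sub-Gaussian. Suppose that
$$\textstyle\sum_i(a^2+b^2)(t_i)\le C\delta^2\sqrt p\tag{A.6}$$
for a sufficiently small constant $\delta$. Then the mixture of the $P_\theta$ is within $(1-2\alpha)/2$ of $P_0$ in total variation.

Write $\psi_h=\psi\{(t-1/2)/h\}$. For (i) take
$$h=(p/n^2)^{1/(2\beta+1)},\qquad a=\delta h^{\beta/2-1/4}\psi_h,\qquad b\equiv\delta h^{\beta/2+1/4}.$$
Since $b$ is constant and $ab=\delta^2h^\beta\psi_h$, we have $m_\theta\in\mathcal F^\uparrow$. For (ii) take
$$h=(p/n^2)^{1/(2\beta+2)},\qquad a=b=\delta h^{\beta/2}\psi_h .$$
Here $p\ge n^{2\gamma}$ implies $ph^\beta\ge1$. Hence $\|b\theta\|_{C^\beta}\le C\delta(ph^\beta)^{-1/2}\le C\delta$, and $m_\theta\in\mathcal F$.

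In both cases (A.6) holds. Also $|a'|\le C\delta$ because $\beta\ge3$, so the laws belong to $\mathcal L$. Under every $P_\theta$, the band contains the value $m_k(1/2)-\sigma\delta^2h^\beta$ at $(k,1/2)$ with probability at least $1-\alpha$. Under $P_0$ it therefore contains both this value and $m_k(1/2)$ with probability at least $(1-2\alpha)/2$. ∎

### A.2 Lemmas on the design

**Lemma A.2.** *Under (B2) there are $K\ge1$ and an integer $C_1\ge\beta$ with the following property. If $d\ge C_1(|U|+1)$ and $|I|\ge\max(d,C_1|R|)$, then $(I,U,R)$ is $d$-regular with probability at least $1-Ce^{-c|I|}$.*

*Proof.* Let $Z$ have i.i.d. standard normal entries. The mean of $X_{I,[p]}$ has Frobenius norm at most $(\kappa|I|)^{1/2}$. We use Lemma A.5 throughout.

*(R2).* The seminorm $F(X)=(\sum_E\|X_{E,U}\|^2)^{1/2}$ is at most $\|X_{I,[p]}\|_F$, and $\mathbb EF(Z)^2\le C\sum_E(|E|+|U|)\le C|I|$. Parts (a) and (b) give the claim.

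*(R3).* For a unit vector $w$, the quantity $F_w(X)=|\mathcal M(w\cdot x_R)|$ is a seminorm in $X$. It is at most $\|X_{I,[p]}\|_F$ by the Cauchy–Schwarz inequality. Doob's inequality gives $\mathbb EF_w(Z)^2\le4|R|$. Hence $F_w(X)\le C|I|^{1/2}$ except with probability $2e^{-3|I|}$. It is also a seminorm in $w$, so part (d) finishes the argument.

*(R1).* Normalize functions on an interval by their root mean square. Fix a unit $g\in\mathcal Q_R$. On a cell $E$, let $V_E$ be the span of $g$ and the $\mathbb R^U$-valued polynomials, so that $\dim V_E\le\beta|U|+1$.

For a unit $v\in V_E$, part (e) shows that $|X_Ev|$ is $C$-Lipschitz in the rows of $E$. By (B2), its second moment lies between $|E|/\kappa$ and $2\kappa|E|$. Thus $c|E|^{1/2}\le|X_Ev|\le C|E|^{1/2}$ except with probability $2e^{-c|E|}$. If $C_1$ is large, part (d) shows that
$$\phi_E=\min\{|X_Ev|:v\in V_E\text{ unit}\}$$
is at least $c|E|^{1/2}$ with probability at least $1/2$. In particular $\mathbb E\phi_E\ge c|E|^{1/2}$.

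Let $\omega_E$ be the root mean square of $g$ on $E$. Then $\omega_E\le C$ and $\sum_E|E|\omega_E^2=|I|$. As $U$ and $R$ are disjoint,
$$G(g):=\min_{f\in\mathcal P_U}|X_I(f+g)|\ge\Big(\sum_E\omega_E^2\phi_E^2\Big)^{1/2}.$$
The right side is $C$-Lipschitz in $X$, and its mean is at least $c|I|^{1/2}$ by Jensen's inequality. Also $G(g)\le|X_Ig|$. By part (a), $c|I|^{1/2}\le G(g)\le C|I|^{1/2}$ except with probability $Ce^{-c|I|}$.

These constants do not deteriorate as $C_1$ grows. Finally, $G$ is a seminorm on a space of dimension $\beta|R|\le\beta|I|/C_1$. Part (d) gives (R1) for large $C_1$. ∎

**Lemma A.3.** *Let $(I,U,R)$ be $d$-regular and $m\in\mathcal F$. There is $f\in\mathcal P_U$ with*
$$|X_I(m_U-f)|\le C|I|^{1/2}|U|^{1/2}(d/n)^\beta .$$
*If $k\in R$ and $g$ is the Taylor polynomial of $m_k$ at the first point of $I$, then $|X_I\{(m_k-g)\iota_k\}|\le C|I|^{1/2}(|I|/n)^\beta$.*

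*Proof.* On each cell $E$, let $f$ be the Taylor polynomial of $m_U$ at the first point. The remainder $r$ vanishes there. Its increments $r(t_{i+1})-r(t_i)$ over the cell have total Euclidean length at most $L|U|^{1/2}(2d/n)^\beta$. Writing $r$ as a sum of step functions bounds $|X_Er|$ by $\|X_{E,U}\|$ times this length. Now square, sum over cells and use (R2).

For the second claim, (R3) implies $|X_I\iota_k|^2\le K|I|$, and $|m_k-g|\le L(|I|/n)^\beta$ on $I$. ∎

### A.3 Lemma on smooth interpolation

**Lemma A.4.** *There is an absolute constant $c_2>0$ with the following property. Let the columns in $U$ have i.i.d. standard normal entries, with $C\log n\le q=|U|\le n$. Put $d=\lfloor c_2q\rfloor$, and let $\|z\|_*$ be the maximum of $|z_I|/\sqrt d$ over intervals of length at most $2d$. With high probability, for every $z\in\mathbb R^n$:*

*(a) there is $b:[0,1]\to\mathbb R^U$ with $Xb=z$ and $\|b\|_{C^\beta}\le C\|z\|_*/\Delta_q$;*

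*(b) there is a nondecreasing $b^\uparrow:[0,1]\to\mathbb R^U$ with $Xb^\uparrow=z$ and $\|b^\uparrow\|_{C^\beta}\le C\|z\|_*\,q^{-1/2}e^{Cn/q}$.*

*Moreover:*

*(c) a vector of ones, or of i.i.d. standard normal variables, has $\|z\|_*\le2$ with high probability.*

*Proof.* Part (c) follows from Lemma A.5(a) and a union bound. In particular $|X_{I,U}\mathbf 1|\le2\sqrt{dq}$ whenever $|I|\le2d$, where $\mathbf 1$ is the vector of ones on $U$.

For a unit $u\in\mathbb R^I$, the sum $|X_{I,U}^\top u|_1$ lies in $[q/2,q]$ except with probability $2e^{-cq}$. Take $c_2\le1/576$ small. By Lemma A.5(d), with high probability $|X_{I,U}^\top u|_1\ge q|u|/4$ for all $u$ and all $|I|\le2d$. The left side is the support function of $X_{I,U}[-1,1]^U$. Therefore
$$\text{each }z'\in\mathbb R^I\text{ equals }X_{I,U}v\text{ for some }v\text{ with }|v|_\infty\le4|z'|/q.\tag{A.7}$$
This is a Kashin representation; see Lyubarskii and Vershynin (2010).

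Let $I_l=\{i\in[n]:(l-1)d<i\le(l+1)d\}$ for $0\le l\le\lceil n/d\rceil$. Fix a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Given vectors with $X_{I_l,U}v_l=z_{I_l}$, define
$$b(t)=v_l+\Phi(nt/d-l)(v_{l+1}-v_l),\qquad ld\le nt\le(l+1)d .$$
Each $i\in(ld,(l+1)d]$ belongs to $I_l\cap I_{l+1}$, so $Xb=z$. Also $\|b\|_{C^\beta}\le C(n/q)^\beta\max_l|v_l|_\infty$. Choosing $v_l$ by (A.7) proves (a).

For (b), put $a_l=3^l\|z\|_*/\sqrt q$ and $v_l=a_l\mathbf 1+u_l$. Here $u_l$ is obtained from (A.7) with $z'=z_{I_l}-a_lX_{I_l,U}\mathbf 1$. Then
$$|u_l|_\infty\le4\big(\|z\|_*\sqrt d+2a_l\sqrt{dq}\big)/q\le12a_l\sqrt{d/q}\le a_l/2 .$$
Hence $0\le v_l\le\tfrac32a_l\mathbf 1=\tfrac12a_{l+1}\mathbf 1\le v_{l+1}$, so the interpolant is nondecreasing. The norm bound follows from $(n/q)^\beta3^{\lceil n/d\rceil}\le Ce^{Cn/q}$. ∎

**Remark A.1.** In the setting of Theorem 5.1, suppose $n^{1/3}\le p\le n$ and that coverage is required on all of $[0,1]$. Take $U$ as in Step 2 of its proof, and let $I$ be the last $d$ indices. The construction of $v_0$, applied on $I$, gives $v\ge0$ with $X_I(\delta\iota_k+v)=0$ and $|v|_\infty\le C\delta$. For $\delta=c(p/n)^\beta$, the function $\Phi\{1+n(t-1)/d\}(\delta\iota_k+v)$ is admissible and annihilated by $X$. The width at $t=1$ is thus at least $c(p/n)^\beta$ with probability at least $1-2\alpha-o(1)$.

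### A.4 Some auxiliary facts

**Lemma A.5.** *Let $Y$ be Gaussian with covariance of norm at most $\kappa$, and let $Z$ be standard normal of the same dimension.*

*(a) If $F$ is $a$-Lipschitz, then $\operatorname{Var}F(Y)\le\kappa a^2$ and $\mathbb P\{|F(Y)-\mathbb EF(Y)|>x\}\le2e^{-x^2/(2\kappa a^2)}$.*

*(b) If $F$ is a seminorm, then $\mathbb EF(Y-\mathbb EY)^2\le\kappa\,\mathbb EF(Z)^2$.*

*(c) The singular values of a standard normal $u\times v$ matrix, $u\le v$, lie within $\sqrt u+x$ of $\sqrt v$ with probability at least $1-2e^{-x^2/2}$.*

*(d) Let $0<a<A$. A $q$-dimensional Euclidean space contains at most $(12A/a)^q$ unit vectors such that any seminorm with values in $[a,A]$ on them has values in $[a/2,2A]$ on the unit sphere. For the upper bound alone, $5^q$ vectors suffice.*

*(e) Every vector-valued polynomial $g$ satisfies $\max_{i\in I}|g(t_i)|^2\le C|I|^{-1}\sum_{i\in I}|g(t_i)|^2$ on every interval $I$.*

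*Proof.* Part (a) follows from Theorems 3.20 and 5.6 of Boucheron et al. (2013), and (c) is Theorem II.13 of Davidson and Szarek (2001). For (b), write $\sqrt\kappa Z$ in law as $Y-\mathbb EY$ plus an independent centered Gaussian vector, and use Jensen's inequality. For (d), take an $a/(4A)$-net of the sphere, or a $1/2$-net for the upper bound alone.

For (e), treat one coordinate at a time and rescale $I$ to $[0,1]$. The empirical Gram matrix of the monomials converges to a positive definite limit as $|I|\to\infty$, and the claim is trivial for bounded $|I|$. ∎
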